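# Limits of Cable-Independent Swing Damping for a Quadrotor UAV with a Flexible Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodarzi, Lee and Lee stabilized a quadrotor carrying a payload on a cable of $n$ frictionless links with known masses and lengths. This paper studies how fast the swing can be damped when one controller must keep hover stable for every such cable of a given total mass and length. The controller may be any finite-dimensional, time-invariant $C^1$ feedback. It may be tuned to a nominal cable and may measure the full state of that cable. Performance is the mean time $T$ for which the swing energy persists after an impulse, in the linearization at hover. It is shown that $T$ is at least of order $\sqrt n$ whenever the nominal links have equal lengths. For $n$ identical links, the optimal value as $n\to\infty$ is
$$\Big(\frac{6\pi}{5\sqrt5}+o(1)\Big)\sqrt{\frac{n\,mL}{(m+m_c)g}},$$
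where $m$ is the quadrotor mass, $m_c$ the suspended mass and $L$ the cable length. An explicit controller attains this value. For the same cable, $T$ can be kept bounded if either the attitude dynamics or the robustness requirement is removed.

## I. Introduction

A cable that carries a load below a quadrotor has vibration modes of its own. Goodarzi, Lee and Lee [1] described it as a chain of arbitrarily many links with different masses and lengths. They stabilized hover in two steps: first for a simplified model whose thrust vector is assigned directly, and then for the full model through a fast attitude loop. This approach was developed further in [2], and flatness and tracking were studied in [3]. For a continuous heavy chain actuated at its top, there are results on motion planning [4] and on exponential stabilization with a payload [5]. Recently, Krstic [6] assigned an arbitrary decay rate to a known uniform chain.

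However, the number of links is a modeling choice, and the mass distribution of a load is often unknown. A natural improvement of [1] would be a controller that damps the nominal cable quickly and remains stable on every other cable. This paper determines how far that improvement can go near hover, for finite-dimensional, time-invariant $C^1$ controllers.

1. Stability for all cables of a given mass and length fixes the structure of the controller. If it treats the two horizontal axes separately, its linearization must ignore every sensor below the top of the cable.
2. With or without this separation, the damping time on any $n$-link cable is at least $\frac{3\sqrt3}{16}\,n\sqrt{ml_1/((m+m_c)g)}$, where $l_1$ is the length of the first link.
3. For identical links, as in the numerical example of [1], the optimal damping time is found asymptotically, including its constant.

The obstruction is absent from the simplified model. It is caused by the attitude dynamics, and no increase of the attitude gains removes it.

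Several ideas are taken from earlier work. The fragility of noncollocated feedback is classical [7]. Colgate and Hogan [8] showed that stability against all passive loads requires passivity. Here the loads have fixed mass and length, and we derive passivity only above the pendulum frequency. The lower bounds use sum rules of Bode–Fano type [9] and Tannenbaum's interpretation of gain margin as an omitted slit [10]. The design is a form of positive position feedback [11], [12], and it uses the extremal parabolic density of [13]. Passivity-constrained $H_2$ design has been formulated as a convex problem by Scruggs [14]. To our knowledge, neither the growth with $n$ nor the sharp constant was known.

Section II formulates the problem, and Section III gives the structure of the controllers. Lower bounds and the matching design are in Sections IV and V, followed by a numerical example. The proofs are in the Appendix.

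## II. Dynamic Model and Problem Formulation

### A. Linearized Model

We use the model of [1]. The quadrotor has mass $m$, and its inputs are the thrust magnitude and the body moment. Link $i$ has length $l_i>0$ and a point mass $m_i>0$ at its lower end. The first link is attached at the mass center of the quadrotor, and $m_n$ is the payload.

Fix $m$, $m_c$ and $L$. A *cable* is any such chain, with any number of links, for which $\sum m_i=m_c$ and $\sum l_i=L$. Put
$$\kappa=1+m_c/m,\qquad W_i=\sum_{a\ge i}m_a .$$
We use units with $g=L=1$, except when stating bounds on the damping time.

Let $x=y_0$ and $y_i\in\mathbb R^2$ be the horizontal displacements of the quadrotor and of mass $i$. Let $\theta_i$ and $u$ be the horizontal parts of the direction of link $i$ and of the thrust. The linearization at hover is
$$m\ddot x=u+m_c\theta_1,\qquad m_i\ddot y_i=W_{i+1}\theta_{i+1}-W_i\theta_i,\qquad y_i=y_{i-1}+l_i\theta_i. \tag{1}$$
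Since $u$ is proportional to the tilt of the quadrotor, the moment assigns $\ddot u$. Altitude and yaw are double integrators that do not depend on the cable. In the *simplified model*, the thrust vector itself is the input.

The *swing energy* is the energy of the cable relative to the quadrotor:
$$E=\tfrac12\big(\dot\theta^T\mathbf M\dot\theta+\theta^T\mathbf G\theta\big),\qquad \mathbf M_{ij}=W_{\max\{i,j\}}l_il_j,\qquad \mathbf G=\mathrm{diag}[W_il_i].$$
Matrices of size $n$ act on both horizontal axes alike. Define
$$\eta=(\mathbf G/m_c)^{1/2}\theta,\qquad K=\mathbf G^{1/2}\mathbf M^{-1}\mathbf G^{1/2},\qquad b=l_1^{-1/2}[1,0,\dots,0]^T .$$
The cable equations read $\mathbf M\ddot\theta+\mathbf G\theta=-[W_il_i]_i\,\ddot x$, and $W_il_i=\mathbf M_{i1}/l_1$. Therefore
$$\ddot\eta+K\eta=-b\ddot x,\qquad \theta_1=b^T\eta,\qquad E=\tfrac{m_c}{2}\big(|K^{-1/2}\dot\eta|^2+|\eta|^2\big). \tag{2}$$

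### B. Cable Function

Let $s$ be the Laplace variable and put $z=s^2$. The *cable function* $Z(z)$ is defined by
$$\frac1{1+Z}=b^T(z+K)^{-1}b .$$
A solution of (2) proportional to $e^{st}$ satisfies $zx=-(1+Z)\theta_1$. The following is a version of the Stieltjes theorem for a beaded string [15].

**Proposition 1.** *The cable functions of $n$-link cables are exactly the functions*
$$Z(z)=l_1z+\sum_{j=1}^{n-1}\frac{\tau_jz}{1+t_jz},\qquad l_1+\sum_j(\tau_j+t_j)=1, \tag{3}$$
*with $l_1,\tau_j>0$ and distinct $t_j>0$. Moreover, $\operatorname{tr}K^{-1}=b^TK^{-1}b=1$.*

*Proof.* See Appendix A.

### C. Control Problem Formulation

Choose any finite set of arc lengths $0=\sigma_0<\sigma_1<\dots<\sigma_r=1$. The measurements are:

- the full state of the quadrotor;
- the position and velocity of the cable at each $\sigma_j$;
- the direction and angular velocity of the link just below $\sigma_j$, for $j<r$.

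The horizontal position and direction at $\sigma_j$ are denoted by $y(\sigma_j)$ and $\theta(\sigma_j)$. If the $\sigma_j$ are the joints of a nominal cable, its full state is measured, as in [1].

A *controller* is a finite-dimensional, time-invariant $C^1$ system from these measurements to the inputs, with a fixed internal equilibrium at hover. Its order and gains are unrestricted. It is *cable-independent* if hover is Lyapunov stable for every cable.

To measure performance on a given cable, start the linearized closed loop at equilibrium and apply an impulse to the cable masses. Only $\dot\eta(0)$ is then nonzero. The *damping time* is
$$T=\mathbb E\int_0^\infty\frac{E(t)}{E(0)}\,dt,$$
where $K^{-1/2}\dot\eta(0)$ is uniformly distributed on the unit sphere of $\mathbb R^{2n}$. This is a normalized squared $H_2$ norm.

If the nonlinear closed loop satisfies $E(t)\le Ce^{-\beta t}E(0)$ for all small impulses, then $T\le C/\beta$. A lower bound on $T$ therefore limits every such estimate.

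## III. Structure of Cable-Independent Controllers

Regard the linearized controller, attitude and altitude as one system with output $u$. This system does not depend on the cable, and its relative degree is at least two. Hence $u$ is a strictly proper function of the measured horizontal positions and directions, even when their rates are fed back. Solving the first equation of (1) for $x$ gives
$$zx=(U-I)\theta_1+\sum_{j=1}^{r}A_j\,y(\sigma_j)+\sum_{j=1}^{r-1}B_j\,\theta(\sigma_j), \tag{4}$$
where $U,A_j,B_j$ are real rational $2\times2$ matrices satisfying
$$U(\infty)=\kappa I,\qquad A_j(\infty)=B_j(\infty)=0. \tag{5}$$
The attitude dynamics enters the lower bounds only through (5).

**Proposition 2.** *For a cable-independent controller, the following hold for all $s$ outside a finite set $\mathcal S$. Here $\lambda$ is either eigenvalue of $U(s)$.*

*(i) In some orthonormal basis of $\mathbb C^2$, depending on $s$, $U(s)$ is upper triangular and all $A_j(s),B_j(s)$ are strictly upper triangular. In particular, if the two axes are controlled separately, then $A_j=B_j=0$.*

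*(ii) If $\operatorname{Re}s>0$, $\tau_j,t_j\ge0$ and $\sum(\tau_j+t_j)\le1$, then $\lambda\ne-\sum\tau_jz/(1+t_jz)$.*

*(iii) If $s=\mathrm i\omega$ with $\omega>1$, then $\operatorname{Im}\lambda\ge0$. If $s=\nu>0$, then $|\arg(1+\nu^2/\lambda)|\le\pi/2+2/\nu$.*

*Proof.* See Appendix B.

Thus a controller that acts axis by axis, and has a nonzero transfer function from the payload or from a lower link, is destabilized by some cable of the same mass and length.

## IV. Lower Bounds for the Damping Time

The first bound holds for all link masses and lengths, and hence for any payload.

**Proposition 3.** *For every cable-independent controller and every $n$-link cable,*
$$T\ge\frac{3\sqrt3}{16}\,n\sqrt{\frac{l_1}{\kappa g}} .$$
*For links of equal length, this is $\frac{3\sqrt3}{16}\sqrt{nL/(\kappa g)}$.*

*Proof.* See Appendix C.

The links are called *identical* if $l_i=L/n$ and $m_i=m_c/n$. In this case the constant can be made sharp.

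**Proposition 4.** *On the cable of $n$ identical links, every cable-independent controller has*
$$T\ge\Big(\frac{6\pi}{5\sqrt5}-o(1)\Big)\sqrt{\frac{nL}{\kappa g}}\qquad(n\to\infty).$$
*The error term does not depend on the controller or on the sensor locations.*

*Proof.* See Appendix D.

Informally, the value $\kappa$ in (5) is a budget shared by the $n$ resonances of the cable. A resonance that receives the share $\kappa/n$ can be damped at a rate of order $\sqrt{\kappa/n}$.

## V. Controller Design

### A. Full Dynamic Model

Let $Z$ be the cable function of $n$ identical links. Fix $u_0\in(0,1)$ and an integer $k\ge2$. Take the probability density proportional to $1/(1+\xi^2+\dots+\xi^{2k})$, and rescale it to a density $\varrho$ of variance
$$\alpha^2=(\kappa-u_0)/n .$$
Define the rational functions
$$\Phi(p)=\int_{\mathbb R}\frac{\varrho(\xi)\,d\xi}{p-\mathrm i\xi}\quad(\operatorname{Re}p>0),\qquad \Sigma(p)=\frac1{\Phi(p)}-p,$$
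$$U_0(s)=u_0+s\,\Sigma\Big(\frac{Z(s^2)+u_0}{s}\Big). \tag{6}$$
The composition in (6) places a copy of one filter at each of the $n$ resonances. Strict dissipation and a position loop are added through
$$U_\gamma=(1-\gamma)U_0+\gamma\,\frac{u_0+\kappa s}{1+s},\qquad U=1+(U_\gamma-1)\frac{s^2}{(s+\epsilon)^2}, \tag{7}$$
with small $\gamma,\epsilon>0$. On each axis, the moment is chosen so that $x$ tracks $s^{-2}(U-1)\theta_1$.

**Proposition 5.** *For suitable parameters, (6) and (7) define a controller that measures only the quadrotor and the first link, and makes hover locally exponentially stable for every cable. On the cable of $n$ identical links, it achieves*
$$T\le\Big(\frac{6\pi}{5\sqrt5}+o(1)\Big)\sqrt{\frac{nL}{\kappa g}}\qquad(n\to\infty).$$

*Proof.* See Appendix E.

The decay rate and the region of attraction may depend on the cable.

### B. Simplified Model and Known Cable

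The growth in $n$ requires both the attitude dynamics and the uncertainty of the cable.

**Proposition 6.** *There is an absolute constant $C$ such that, for every $n$, each of the following achieves $T\le C\sqrt{L/g}$ on the cable of $n$ identical links:*

*(i) a cable-independent static feedback for the simplified model;*

*(ii) a controller for the full model that is required to stabilize only this cable.*

*Proof.* See Appendix F.

For large $n$, any implementation of (i) on the full model by a controller of Section II-C must therefore destabilize some cable or lose a factor of order $\sqrt n$. The time-scale separation of [1], which concerns one known cable, cannot be made uniform over cables.

## VI. Numerical Example

The example in [1] has $m=m_c=0.5\,$kg and $L=0.5\,$m, so $\sqrt{L/(\kappa g)}\approx0.160\,$s. Proposition 3 gives $T\ge0.051\sqrt n\,$s for every $n$. This is a mild restriction for the five links used there, but it exceeds $1.1\,$s when the same cable is divided into 500 links. By Propositions 4 and 5, the optimum is asymptotically about $0.269\sqrt n\,$s. These figures are evaluations of the formulas, not simulations.

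## VII. Conclusions

A quadrotor can stabilize all cables of a given mass and length with one controller. On $n$ identical links, the best damping time compatible with this requirement grows like $\sqrt n$, with the constant given in Propositions 4 and 5. Sensors below the first link do not improve that constant.

The results concern frictionless links near hover. The lower bounds use the whole family of mass distributions, including strongly tapered ones. They do not cover a small tolerance around a known cable, or time-varying and switching controllers. The constant in Proposition 3 is not claimed to be sharp.

## Appendix

Write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and let $\|\cdot\|$ be the Frobenius norm. The prime in $Z'$ is differentiation with respect to $z$.

### A. Proof for Proposition 1

Put $\mu_i=m_i/W_i$. Then $\mu_n=1$, and the numbers $\mu_1,\dots,\mu_{n-1}\in(0,1)$ parametrize all mass distributions with total $m_c$. An exponential solution of the cable equations in (1) satisfies
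$$\theta_i=(1-\mu_i)\theta_{i+1}-\mu_izy_i,\qquad y_{i-1}=y_i-l_i\theta_i. \tag{8}$$
For $Z_i=-1-zy_{i-1}/\theta_i$, this gives
$$Z_n=l_nz,\qquad Z_i=l_iz+\frac{(1-\mu_i)Z_{i+1}}{1+\mu_iZ_{i+1}},\qquad Z_1=Z.$$

Disregard the length constraint for the moment. By partial fractions, the functions (3) are the real rational functions of degree $n$ that preserve the upper half-plane, vanish at $0$, and have a pole at $\infty$ but none on $[0,\infty)$. The map $w\mapsto(1-\mu)w/(1+\mu w)$ preserves the upper half-plane and takes $[0,\infty]$ onto $[0,(1-\mu)/\mu]$. Induction shows that $Z$ has the form (3).

Conversely, given such a $Z$, determine $\mu_1$ from $(1-\mu_1)/\mu_1=\lim_{z\to\infty}(Z-l_1z)$. Inverting the same map gives a function $Z_2$ of this class with degree $n-1$. Repeating the step constructs the chain.

Since $Z(0)=0$, we have $b^TK^{-1}b=1$. The $n$ distinct zeros of $1+Z$ are eigenvalues of $-K$, so
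$$1+Z=\frac{\det(I+zK^{-1})}{\prod_j(1+t_jz)} .$$
Differentiating at $0$ gives
$$l_1+\sum_j(\tau_j+t_j)=\operatorname{tr}K^{-1}=\sum_i\frac{\mathbf M_{ii}}{\mathbf G_{ii}}=\sum_il_i. \qquad\blacksquare$$

### B. Proof for Proposition 2

Let $\mathcal S$ contain $0$, the eigenvalues of the system with output $u$ in Section III, and the points where solving for $x$ in (4) is singular. Include also the zeros of $\det U$ and the isolated zeros of the discriminant of $U$. Outside $\mathcal S$, the eigenvalues of $U$ are nonzero and locally analytic. They are branches of algebraic functions with limit $\kappa$ at infinity.

Take a nonzero scalar solution of (8), multiply it by a vector of $\mathbb C^2$, and substitute into (4). The closed loop has an eigenvalue at each $s\notin\mathcal S$ where
$$\Delta=\det\big[(U+ZI)\theta_1+\Psi\big]=0,\qquad \Psi=\sum A_jy(\sigma_j)+\sum B_j\theta(\sigma_j).$$
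Lyapunov stability excludes eigenvalues in $\mathbb C_+$, so $\Delta$ has no zero in $\mathbb C_+\setminus\mathcal S$.

By Hurwitz's theorem, this remains true in the limit where all $\mu_i=1$, unless $\Delta\equiv0$. In this limit,
$$Z=l_1z,\qquad \theta_i=-zy_i,\qquad y_i=\frac{y_{i-1}}{1+l_iz}. \tag{9}$$

*Part (i).* Fix $\delta\in(0,\sigma_1)$ and a subdivision of $[\delta,1]$ with joints at the $\sigma_j$. Divide $[0,\delta]$ into five links of lengths $l_1,\ l-3t,\ t,\ t,\ t$, where $l=\delta-l_1$. Normalize (9) by $y(\delta)=1$. Then $\Psi$ is independent of $l_1$ and $t$, it vanishes at infinity, and
$$\theta_1=-z\chi,\qquad \chi=(1+(l-3t)z)(1+tz)^3 .$$
The growth of $\Delta$ at infinity shows that $\Delta\not\equiv0$. Moreover, $\Delta$ vanishes when $\chi$ is an eigenvalue of $z^{-1}(U+l_1zI)^{-1}\Psi$.

Suppose that one of these eigenvalues is not identically zero. In a sector around the positive imaginary axis, its Puiseux expansion at infinity is $cs^{-d}(1+o(1))$, with $c\ne0$ and $d>0$. Put $t=\omega^{-2}$ and $s=\mathrm i\omega\sqrt{1-\varepsilon}$. As $\omega\to\infty$ and $\varepsilon\to0$, the eigenvalue equation becomes
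$$\varepsilon^3=-\frac{c\,(\mathrm i\omega)^{-d}}{l\omega^2}\,(1+o(1)).$$
By Rouché's theorem, there is a solution asymptotic to each cube root of the leading term. One cube root has argument in $[\pi/6,5\pi/6]$. The corresponding solution has $\operatorname{Im}\varepsilon>0$, and so $\operatorname{Re}s>0$. This is a contradiction.

Hence $(U+l_1zI)^{-1}\Psi$ is nilpotent, that is,
$$\det\Psi=0,\qquad(\operatorname{tr}U+l_1z)\operatorname{tr}\Psi=\operatorname{tr}(U\Psi).$$
Varying $l_1$ gives
$$\det\Psi=\operatorname{tr}\Psi=\operatorname{tr}(U\Psi)=0. \tag{10}$$

Now fix $s\in\mathbb C_+\setminus\mathcal S$, and divide each interval between consecutive points $\delta,\sigma_1,\dots,\sigma_r$ into three links. In the list
$$y(\sigma_1),\ \theta(\sigma_1),\ y(\sigma_2),\ \dots,\ y(\sigma_r),$$
each entry can take infinitely many values while the preceding entries stay fixed. Indeed, by (9), $\theta(\sigma_j)$ varies with the length of the first link below $\sigma_j$. The position at the end of an interval varies with the division of the remaining length between its other two links.

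No nonzero polynomial vanishes on all these lists. Thus (10) holds for every complex linear combination of the $A_j(s)$ and $B_j(s)$. By rationality, it holds for all $s\notin\mathcal S$.

If some combination $\Psi_0$ is nonzero, choose an orthonormal basis in which it is strictly upper triangular. We have $\operatorname{tr}(U\Psi_0)=0$, and polarization gives $\operatorname{tr}(\Psi\Psi_0)=0$ for every other combination. So $U$ and $\Psi$ are upper triangular, and the nilpotent $\Psi$ is strictly so. If all combinations vanish, use Schur's theorem.

*Part (ii).* By (i), $\Delta=\theta_1^2(Z+\lambda_1)(Z+\lambda_2)$, where $\lambda_1,\lambda_2$ are the eigenvalues of $U$. Hence $Z+\lambda\ne0$ for every cable function.

Each sum in (ii) is a locally uniform limit of cable functions. To see this, merge equal poles and shrink the coefficients slightly. Then add $\varepsilon z+\varepsilon z/(1+tz)$, choosing $t$ to satisfy the length constraint in (3). The limit of $Z+\lambda$ is not identically zero, because $\lambda\to\kappa>0$ at infinity. Hurwitz's theorem proves (ii).

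*Part (iii).* Put $Y=1+z/\lambda$. For $c_1,c_2\ge0$, apply (ii) with the single term $\tau=1/(1+c_1+c_2)$, $t=c_2\tau$. This gives
$$Y\ne-c_1-c_2(1+z).$$
In particular, the principal argument of $Y$ is defined on $\mathbb C_+\setminus\mathcal S$. When $\operatorname{Im}s>0$,
$$\arg(1+z)-\pi<\arg Y<\pi .$$
As $s\to\mathrm i\omega$ with $\omega>1$, the left side tends to $0$. Thus $\operatorname{Im}Y(\mathrm i\omega)\ge0$, which is equivalent to $\operatorname{Im}\lambda\ge0$.

The function $\max_\lambda|\arg Y-\arg s|$ is subharmonic on $\mathbb C_+\setminus\mathcal S$ and is at most $3\pi/2$. By the preceding inequality and conjugation symmetry, its boundary values are at most $\pi/2$ for $|\omega|>1$. The segment $[-\mathrm i,\mathrm i]$ has harmonic measure $\frac2\pi\arctan(1/\nu)$ at $\nu$. The maximum principle for bounded subharmonic functions permits finitely many exceptional boundary points, and it gives the bound $\pi/2+2\arctan(1/\nu)$. $\blacksquare$

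### C. Proof for Proposition 3

*Reduction to scalar loops.* Put $K_0=K-bb^T$. By Proposition 1, $K_0\ge0$ and $b^T(z+K_0)^{-1}b=1/Z$. The eigenvalues of $-K_0$ are thus the $n$ zeros of $Z$. Define
$$\phi=Z(z+K_0)^{-1}b=(1+Z)(z+K)^{-1}b,$$
so that $b^T\phi=1$. For a scalar $\lambda$, the Sherman–Morrison formula gives
$$\Gamma_\lambda:=(z+K_0+\lambda bb^T)^{-1}=(z+K_0)^{-1}+\Big(\frac1{Z+\lambda}-\frac1Z\Big)\phi\phi^T,\qquad \Gamma_\lambda b=\frac{\phi}{Z+\lambda}. \tag{11}$$

Assume $T<\infty$. Then the transfer matrix from $\dot\eta(0)$ to $\eta$ has no pole in $\overline{\mathbb C}_+$. By (2), (4) and Proposition 2(i), it is block triangular in an orthonormal basis of $\mathbb C^2$, with diagonal blocks $\Gamma_{\lambda_1}$ and $\Gamma_{\lambda_2}$.

The mean $\Gamma=\frac12(\Gamma_{\lambda_1}+\Gamma_{\lambda_2})$ is half the trace of this matrix over the two axes. It is therefore real rational and has no pole in $\overline{\mathbb C}_+$. Put
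$$N(\Gamma)=\|\Gamma K^{1/2}\|^2+|s|^2\|K^{-1/2}\Gamma K^{1/2}\|^2 .$$
Insert the factor $e^{-2ht}$ in the definition of $T$, apply Plancherel's theorem, and discard the off-diagonal block. For every $h\ge0$,
$$nT\ge\frac1{4\pi}\int_{\mathbb R}\big[N(\Gamma_{\lambda_1})+N(\Gamma_{\lambda_2})\big]\,d\omega,\qquad s=h+\mathrm i\omega. \tag{12}$$

*A pointwise estimate.* Let $h>0$. Since $\Gamma_\lambda$ is symmetric, pairing its $(i,j)$ and $(j,i)$ entries in an eigenbasis of $K$ shows that $\|K^{-1/2}\Gamma_\lambda K^{1/2}\|\ge\|\Gamma_\lambda\|$. Hence
$$N(\Gamma_\lambda)\ge\operatorname{tr}\big[\Gamma_\lambda^*(|s|^2+K_0)\Gamma_\lambda\big].$$
The Hermitian part of $\bar s\,\Gamma_\lambda^{-1}$ is $h(|s|^2+K_0)+\operatorname{Re}(\bar s\lambda)bb^T$. Multiplying it by $\Gamma_\lambda^*$ on the left and $\Gamma_\lambda$ on the right, and taking the trace, we obtain
$$hN(\Gamma_\lambda)\ge\operatorname{Re}\operatorname{tr}(s\Gamma_\lambda)-D,\qquad D=\frac{\operatorname{Re}(\bar s\lambda)\,|\phi|^2}{|Z+\lambda|^2}.$$

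Put $P=\lambda/(Z+\lambda)$. Proposition 2(ii), applied to $cZ$ for $0\le c\le1$, shows that $P$ is finite and $P\notin(-\infty,0]$. Its principal square root therefore has positive real part. We claim that
$$hD\le\frac{2}{3\sqrt3}\operatorname{Re}\sqrt P. \tag{13}$$

This is clear if $\operatorname{Re}(\bar s\lambda)\le0$. Otherwise, note that $Z=\phi^*(z+K_0)\phi$ implies $\operatorname{Re}(\bar sZ)\ge h|s|^2|\phi|^2$. Consequently,
$$hD\le\frac{\operatorname{Re}(\bar s\lambda)\operatorname{Re}(\bar sZ)}{|s|^2|Z+\lambda|^2}\le\frac{|\lambda Z|+\operatorname{Re}(\lambda\bar Z)}{2|Z+\lambda|^2}=\frac{|P||1-P|+\operatorname{Re}\big(P(1-\bar P)\big)}2 .$$
Write $\sqrt P=\sin(\vartheta+\mathrm i\psi)$ with real $\vartheta,\psi$. The last expression equals
$$\big[\operatorname{Re}\big(\sin(\vartheta+\mathrm i\psi)\cos(\vartheta-\mathrm i\psi)\big)\big]^2=\sin^2\vartheta\cos^2\vartheta .$$
Since $0<\sin\vartheta\le\operatorname{Re}\sqrt P$ and $\sin\vartheta\cos^2\vartheta\le2/(3\sqrt3)$, (13) follows.

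*Integration.* Let $w$ be the mean of $\sqrt P$ over the two eigenvalues. It is single-valued and analytic on $\mathbb C_+\setminus\mathcal S$. Its singularities in $\mathbb C_+$ are removable because $\operatorname{Re}w>0$.

By (3) and (5), $P\sim a^2/s^2$ at infinity, where $a=\sqrt{\kappa/l_1}$. Continuation to the positive real axis fixes the sign of each square root, so $w\sim a/s$ uniformly in $\mathbb C_+$. Also, $\operatorname{tr}(s\Gamma)\sim n/s$. Closing the line $\operatorname{Re}s=h$ by a large semicircle gives
$$\int_{\mathbb R}\operatorname{Re}w\,d\omega=\pi a,\qquad\int_{\mathbb R}\operatorname{Re}\operatorname{tr}(s\Gamma)\,d\omega=\pi n .$$
Hence (12) and (13) yield
$$nT\ge\frac n{2h}-\frac{a}{3\sqrt3\,h^2}.$$
The choice $h=4a/(3\sqrt3\,n)$ gives $T\ge3\sqrt3\,n/(16a)$. $\blacksquare$

### D. Proof for Proposition 4

*A formula for the cost.* We may assume $T\le2\sqrt n$. Let $F=b^T\Gamma b$, which is the mean of $1/(Z+\lambda)$ over the two eigenvalues. Put
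$$\rho(\omega)=\frac1\pi\operatorname{Re}\big(\mathrm i\omega F(\mathrm i\omega)\big).$$
On the imaginary axis, $Z$ and $\phi$ are real, so (11) gives $\operatorname{Im}\Gamma=-\pi\rho\,\phi\phi^T/\omega$.

The real and imaginary parts of a stable, strictly proper function have equal $L^2$ norms on that axis. By (12) with $h=0$ and the convexity of $N$,
$$nT\ge\frac1{2\pi}\int_{\mathbb R}N(\Gamma)\,d\omega=2\pi\int_0^\infty\rho^2\mathcal A\mathcal B\,d\omega, \tag{14}$$
where, at $z=-\omega^2$,
$$\mathcal A=\frac{\phi^TK\phi}{\omega^2}=Z'+\frac{1+Z}{\omega^2},\qquad \mathcal B=|\phi|^2+\omega^2\phi^TK^{-1}\phi=2Z'+\frac{Z(1+Z)}{\omega^2}. \tag{15}$$
To verify (15), differentiate the definition of $Z$ to get $|\phi|^2=Z'$. Multiply $K\phi=\omega^2\phi+(1+Z)b$ by $b^TK^{-1}$ to get
$$b^TK^{-1}\phi=-Z/\omega^2 . \tag{16}$$
Then multiply the same equation by $\phi^T$ and by $\phi^TK^{-1}$. Equality holds in (14) when both axes use the same scalar $U$ and $A_j=B_j=0$.

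*Identical links.* For this cable, (8) is the recurrence of the Laguerre polynomials $L_j$, as is classical. With $\xi=-z/n$, we have $y_{n-j}=L_j(\xi)$ and $\theta_1=-\xi L_n'(\xi)$. Thus $1+Z=-nL_n/L_n'$. The equation $\xi L_n''+(1-\xi)L_n'+nL_n=0$ becomes
$$Z'=1+\frac{1+Z}n-\frac{Z(1+Z)}z. \tag{17}$$

Gershgorin's theorem, applied to the Laguerre recurrence, puts the zeros of $L_n$ below $4n$. Together with $\operatorname{tr}K^{-1}=1$, this gives
$$I\le K<4n^2I,\qquad |b|^2=n .$$
For $0<z\le n$, substituting $0<Z'\le Z/z$ into (17) gives
$$\sqrt{1+z}-1\le Z\le\sqrt{1+z}. \tag{18}$$

*Two sum rules.* Let $V=Z-Z^2F$, which is the mean of $Z\lambda/(Z+\lambda)$. By (11),
$$\Gamma=(z+K_0)^{-1}-V(z+K_0)^{-1}bb^T(z+K_0)^{-1}.$$
The resolvent is finite at the poles of $Z$, so $V$ is finite there. Also, $V=O(z)$ at $0$. Thus $sF$ and $V/s$ have no poles in $\overline{\mathbb C}_+$, and at infinity they behave as $n/s$ and $\kappa/s$.

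Their real parts on the imaginary axis are $\pi\rho$ and $\pi X^2\rho$, where
$$X(\omega)=-Z(-\omega^2)/\omega .$$
Choose $\nu\in[\sqrt n/2,\sqrt n]\setminus\mathcal S$, and put $\chi=\omega^2/(\omega^2+\nu^2)$. Subtracting Poisson's formula at $\nu$ from its limit at infinity gives
$$2\int_0^\infty\rho\chi\,d\omega=n-\nu^2F(\nu),\qquad 2\int_0^\infty X^2\rho\chi\,d\omega=\kappa-V(\nu). \tag{19}$$

At $s=\nu$, write
$$\frac{Z\lambda}{Z+\lambda}=\frac1{d+v},\qquad d=\frac1Z-\frac1{\nu^2},\qquad v=\frac1\lambda+\frac1{\nu^2}.$$
By (18), $d\sim1/\nu$. By Proposition 2(iii), $|\arg v|\le\pi/2+2/\nu$. If $\operatorname{Re}(d+v)<0$, then $d<|\operatorname{Re}v|\le\tan(2/\nu)\,|\operatorname{Im}v|$, and so
$$\operatorname{Re}\frac1{d+v}\ge-\frac{|\operatorname{Re}v|}{|\operatorname{Im}v|^2}\ge-\frac{\tan^2(2/\nu)}{d}.$$
It follows that $V(\nu)\ge-O(1/\nu)$ and $\nu^2F(\nu)=\nu^2(Z-V)/Z^2\le O(\nu)$. With $c^2=5\kappa/n$, (19) yields
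$$\int_0^\infty\rho\chi\,\big(1-X^2/c^2\big)\,d\omega\ge\Big(\frac25-o(1)\Big)n. \tag{20}$$

*Frequencies $\omega\le1$.* Here $\rho$ may be negative. Since $K\ge I$, both $\mathcal A$ and $\mathcal B$ are at least $|\phi|^2$. The identity $b^T\phi=1$ gives $|\phi|^2\ge1/n$. Equation (16) and the Cauchy–Schwarz inequality give $|\phi|\ge|X|$.

Since $\chi\le4/n$, the integrand of (20) is at most $8|\rho|\sqrt{\mathcal A\mathcal B}$ in absolute value. By (14), these frequencies contribute $O(\sqrt{nT})=O(n^{3/4})$.

*Frequencies $\omega>1$.* Here $\rho\ge0$ by Proposition 2(iii). For $\omega\ge3n$, the definition of $Z$ gives $-Z\ge(\omega^2-4n^2)/n$, so $X\ge5/3$. For large $n$, the set where $|X|\le c$ therefore lies in $\omega<3n$. On this set, (15) and (17) give, uniformly,
$$Z'=1+o(1),\qquad\mathcal A\ge1-o(1),\qquad\mathcal B=2+o(1),\qquad\frac{dX}{d\omega}=2Z'-\frac X\omega=2+o(1).$$
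By (3), $X$ has $n$ monotone branches on $(0,\infty)$. Hence
$$\int_1^\infty\frac{(1-X^2/c^2)_+^2}{\mathcal A\mathcal B}\,d\omega\le(1+o(1))\,\frac n4\cdot\frac{16c}{15}.$$
Applying the Cauchy–Schwarz inequality to (20) and using (14), we obtain
$$\Big(\frac25-o(1)\Big)^2n^2\le\frac{nT}{2\pi}\cdot\frac{4nc}{15}.$$
Thus $T\ge(1-o(1))\,6\pi/(5c)$, which is the assertion. $\blacksquare$

### E. Proof for Proposition 5

*Properties of $U_0$.* By residues, $\Phi$ is rational with its poles in the open left half-plane. It satisfies $\operatorname{Re}\Phi(\mathrm i\xi)=\pi\varrho(\xi)>0$ and $\Phi(p)=1/p-\alpha^2/p^3+O(p^{-4})$. Hence $\Sigma$ is bounded on $\overline{\mathbb C}_+$ and $\Sigma\sim\alpha^2/p$. Its real part is positive on the imaginary axis, and therefore in $\mathbb C_+$.

By (3), $\zeta=(Z+u_0)/s$ maps $\mathbb C_+$ into itself, and $\zeta\sim s/n$. Thus $U_0$ is bounded on $\overline{\mathbb C}_+$, and
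$$U_0(0)=u_0,\qquad U_0(\infty)=\kappa,\qquad\operatorname{Re}(U_0/s)\ge0,\qquad\frac s{Z+U_0}=\Phi(\zeta). \tag{21}$$

*The cost of $U_0$.* In this appendix, put
$$X=-\frac{Z+u_0}\omega=\frac\omega n-\frac{u_0}\omega+\sum_j\frac{\tau_j\omega}{1-t_j\omega^2},\qquad X'=\frac{dX}{d\omega}=2Z'-\frac X\omega .$$
By (21), the function $\rho$ associated with $U_0$ is $\varrho(X)$. Each of the $n$ branches of $X$ increases from $-\infty$ to $\infty$. Termwise differentiation gives
$$X'\ge\max\{|X|/\omega,\ 1/n,\ u_0/\omega^2\}.$$
Therefore, by (15),
$$\mathcal A=\frac{X'}2-\frac X{2\omega}+\frac{1-u_0}{\omega^2}\le\frac{X'}{u_0}. \tag{22}$$

To estimate $\mathcal B$, complete the square in $1/\omega$:
$$\frac{Z(1+Z)}{\omega^2}=X^2+(2u_0-1)\frac X\omega-\frac{u_0(1-u_0)}{\omega^2}\le\frac{X^2}{4u_0(1-u_0)} .$$
Since $1+Z<0$ for $\omega\ge2n$, we also have $(1+Z)/n\le1/n+2|X|$ at all frequencies. By (15) and (17),
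$$\mathcal B\le2+2/n+C(|X|+X^2), \tag{23}$$
where $C$ depends only on $u_0$.

Fix a small $\delta>0$, and let $n\to\infty$ with $u_0$ and $k$ fixed. Write $\int\varrho^2=c_k/\alpha$, where $c_k$ does not depend on $n$. We split $\int_0^\infty\varrho(X)^2\mathcal A\mathcal B\,d\omega$ into three parts.

- **The part $\omega\le1/\delta$.** Since $\sum t_j<1$, it meets at most $1+\delta^{-2}$ branches. By (22) and (23), it contributes $O(\delta^{-2}/\alpha)$.
- **The part $|X|>\delta$.** It contributes at most $Cn\int_{|X|>\delta}\varrho^2(1+X^2)\,dX=o(n/\alpha)$.
- **The remaining part.** Here $\mathcal A\le X'/2+2\delta/\omega$. If $\omega\ge n$, use $X'\ge1/n$. If $\omega<n$, (17) gives $X'\ge2-O(\delta)$. In both cases $\mathcal A\le(\frac12+2\delta)X'$, so this part contributes at most $(1+O(\delta)+o(1))\,nc_k/\alpha$.

Letting $\delta\to0$ after $n\to\infty$ gives
$$T_0:=\frac{2\pi}n\int_0^\infty\varrho(X)^2\mathcal A\mathcal B\,d\omega\le(2\pi c_k+o(1))\sqrt{\frac n{\kappa-u_0}}. \tag{24}$$

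As $k\to\infty$, the function $1/(1+\xi^2+\dots+\xi^{2k})$ decreases to $(1-\xi^2)_+$. Dominated convergence gives $c_k\to3/(5\sqrt5)$. If $k\to\infty$ and $u_0\to0$ slowly enough with $n$, then (24) has the required constant. It remains to approach $T_0$, for each fixed $n$, by an actual controller.

*Stability for every cable.* Let $\tilde Z$ be any cable function, let $s\in\overline{\mathbb C}_+$, and put $p=s/\epsilon$. By (7),
$$\tilde Z+U=(1+\tilde Z)\,\frac{\beta p^2+2p+1}{(p+1)^2},\qquad\beta=\frac{\tilde Z+U_\gamma}{1+\tilde Z}.$$
Equation (3) gives $|\tilde Z|\le2|s|^2$ for $|s|\le1/2$. Thus $\beta\to u_0$ as $s\to0$, uniformly in the cable and in $\gamma$. The ratio $|u_0p^2+2p+1|/|p+1|^2$ has a positive lower bound on $\overline{\mathbb C}_+$. Hence there are $r_0,c_0>0$, independent of the cable, of $\gamma$ and of $\epsilon$, such that
$$|\tilde Z+U|\ge c_0\qquad(|s|\le r_0). \tag{25}$$

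For $|s|\ge r_0$, we have
$$\operatorname{Re}\frac{U_\gamma}s\ge\frac{\gamma(\kappa-u_0)}{|1+s|^2},\qquad|U-U_\gamma|\le\frac{2\epsilon\,|U_\gamma-1|}{|s|}.$$
So $\operatorname{Re}(U/s)>0$ there when $\epsilon$ is small relative to $\gamma$. Since $\operatorname{Re}(\tilde Z/s)\ge0$, the function $\tilde Z+U$ has no zero in $\overline{\mathbb C}_+$.

For this cable, $\det(z+K_0+Ubb^T)$ is a nonzero constant times $(\tilde Z+U)\prod_j(1+t_jz)$. It is also nonzero at the poles of $\tilde Z$, so it has no zero in $\overline{\mathbb C}_+$.

*Realization.* Let $x_r$ be the output of the stable filter $(U_\gamma-1)/(s+\epsilon)^2$ driven by $\theta_1$. This filter behaves as $(m_c/m)s^{-2}$ at infinity. Hence $x_r$, $\dot x_r$ and $u_r=m\ddot x_r-m_c\theta_1$ are functions of the filter state. The first two derivatives of $u_r$ require only $\theta_1$ and $\dot\theta_1$ in addition.

The error $e=x-x_r$ satisfies $m\ddot e=u-u_r$. Thus $e,\dots,e^{(3)}$ are available, and the moment can impose $(d/dt+1)^4e=0$. Use this law on both axes, with proportional-derivative control of altitude and yaw.

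The remaining characteristic polynomial is the filter denominator times the determinant above. The linearized closed loop is therefore Hurwitz for every cable, and hover is locally exponentially stable. After an impulse on the cable masses, $e\equiv0$, so (14) holds with equality.

*Convergence of the cost.* For the nominal cable, (21) and compactness give $|Z+U_0|\ge c(1+|Z|)$ on $\overline{\mathbb C}_+$ for some $c>0$. By (25), and because $U\to U_0$ uniformly on $|s|\ge r_0$, the same bound holds for $U$ with a smaller constant, uniformly for small $\gamma$ and $\epsilon$.

For fixed $n$, we have $|\phi|\le C(1+|Z|)/(1+\omega^2)$. Hence
$$\rho^2\mathcal A\mathcal B=\frac{\omega^2(\operatorname{Im}U)^2\mathcal A\mathcal B}{\pi^2|Z+U|^4}\le\frac{C|U|^2}{(1+\omega^2)^3}. \tag{26}$$
Dominated convergence gives $T\to T_0$ as $\gamma,\epsilon\to0$. $\blacksquare$

### F. Proof for Proposition 6

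Take $U_0=\frac12+s$, which is (6) with $u_0=\frac12$ and $\Sigma\equiv1$. Then $\rho=1/(\pi(1+X^2))$. By (22) and (23), $T_0$ is bounded by an absolute constant. As before, $|Z+U_0|\ge c(1+|Z|)$ on $\overline{\mathbb C}_+$ for the nominal cable.

*Part (i).* In the simplified model, use proportional-derivative control of altitude and
$$u=-m_c\theta_1+m\big(\dot\theta_1-\tfrac12\theta_1-2\epsilon\dot x-\epsilon^2x\big).$$
This gives $U=1+(U_0-1)s^2/(s+\epsilon)^2$. Estimate (25) is unchanged. For $|s|\ge r_0$, we have $\operatorname{Re}(U/s)\ge1-C\epsilon$. Hence every cable is stabilized when $\epsilon$ is small. Since $|U|\le C(1+|s|)$, the bound (26) is integrable, and $T\to T_0$ as $\epsilon\to0$.

*Part (ii).* In the full model, replace the first formula of (7) by
$$U_\gamma=\kappa+\frac{U_0-\kappa}{(1+\gamma s)^2}.$$
Then $U_\gamma(\infty)=\kappa$, so the realization of Appendix E applies. Estimate (25) again holds.

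For the nominal cable, $|U|\le C(1+|s|)$, while $|Z|\sim|s|^2/n$ at infinity. Thus $(U-U_0)/(1+|Z|)\to0$ uniformly on $\overline{\mathbb C}_+\cap\{|s|\ge r_0\}$ as $\gamma,\epsilon\to0$. This cable is therefore stabilized for small $\gamma$ and $\epsilon$, and (26) gives $T\to T_0$. $\blacksquare$
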